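\documentclass[12pt]{article}

\usepackage{indentfirst}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=.8in]{geometry}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{{\Large\bf The size of the no-show paradox for polynomial-time, majority-consistent social welfare functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A social welfare function is majority consistent if it returns the pairwise majority relation whenever that relation is a linear ordering. When voters compare social rankings by the Kendall distance, Kemeny's rule is majority consistent and free of the no-show paradox, but it is NP-hard. We show that this hardness follows from the axioms, even when they tolerate a very large paradox. Let $m$ be the number of alternatives and let $\varepsilon>0$. Unless $\mathrm{P}=\mathrm{NP}$, every deterministic, polynomial-time, majority-consistent social welfare function admits, for infinitely many $m$, a coalition each of whose members gains more than $m^{2-\varepsilon}$ pairs when the coalition abstains. If in addition a lone dissenter cannot block an otherwise unanimous comparison in a polynomially large electorate, then a single voter can gain that much. The social ranking may contain ties, and no anonymity, neutrality, homogeneity or continuity is assumed. Both statements extend to randomized functions unless $\mathrm{NP}=\mathrm{RP}$. For randomized functions on strict ballots we also show that neither statement holds with $\delta m^2$ in place of $m^{2-\varepsilon}$, for any constant $\delta>0$.

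{\em Keywords}: Social welfare function, no-show paradox, majority consistency, Kemeny's rule, computational complexity
\end{abstract}

\setlength{\baselineskip}{1.5em}

\section{Introduction}

One of the strongest objections to Condorcet's principle is Moulin's theorem (Moulin, 1988). With at least four alternatives and sufficiently many voters, every single-winner Condorcet extension sometimes rewards a voter for staying at home. This is the no-show paradox.

The situation is different for a social welfare function (SWF), whose outcome is a whole ranking. Suppose that a voter judges a ranking by the number of pairs on which it disagrees with her. Can et al.\ (2017) observed that Moulin's impossibility then disappears, because Kemeny's rule (Kemeny, 1959) meets both requirements. However, Kemeny's rule is NP-hard (Bartholdi et al., 1989), even with three voters (Peters, 2026).

This hardness motivates the search for efficient substitutes. The dominating-set-relaxed (DSR) scoring method of Hou (2024) is a recent one. It returns the majority relation when that relation is an ordering, and it runs in cubic time. Hou counts the running time as an advantage over Kemeny's rule and, citing Moulin, counts the no-show paradox as a disadvantage. Since Kemeny's rule avoids the paradox for rankings, one may ask whether the two features are connected. \textbf{Can a polynomial-time SWF follow the majority relation when it is a linear ordering, and also avoid the no-show paradox, or at least keep it small?}

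We call the first property \textit{majority consistency}. We also use a strengthening of the weak Pareto principle, called \textit{no veto}: once the number of voters exceeds some fixed polynomial in the number $m$ of alternatives, society prefers $a$ to $b$ whenever all voters but at most one do. Our results are as follows.
\begin{itemize}
\item Unless $\mathrm{P}=\mathrm{NP}$, every deterministic, polynomial-time, majority-consistent SWF with no veto lets \textbf{a single voter} gain more than $m^{2-\varepsilon}$ pairs by abstaining, for every $\varepsilon>0$ and infinitely many $m$ (Theorem 1). There are only $\binom m2$ pairs, so the exponent is best possible.
\item Without no veto, the same conclusion holds for \textbf{every member of some abstaining coalition} (Theorem 1).
\item Both statements hold for randomized SWFs and expected gains, unless $\mathrm{NP}=\mathrm{RP}$. For deterministic SWFs, the exponential time hypothesis raises the gain to $m^2/(\ln m)^C$ for an absolute constant $C$ (Corollary 2).
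\item For every $\delta>0$, each of the two sets of axioms is met on strict ballots by a randomized polynomial-time SWF whose gain is at most $\delta m^2$ (Theorem 2).
\end{itemize}

More specifically, we show that one evaluation of any SWF with the stated properties and a smaller gain yields a Kemeny ranking of an arbitrary profile. We clone the alternatives many times and consider a list of additional voters who would turn the majority relation into a Kemeny ranking. These voters are designed so that, roughly, they like an outcome better when its Kemeny score is worse. If the SWF had returned a poor ranking, they would therefore regret taking part. Their ballots depend on the unknown Kemeny ranking, but they occur only in the proof and never in the input of the SWF.

The rest of the paper proceeds as follows. Section 2 fixes the notation. Section 3 constructs the additional voters, and Section 4 derives the hardness results. Section 5 gives the randomized SWFs. Section 6 relates the results to existing methods, and Section 7 concludes.

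\section{Notation and preliminary}

We use the following \textit{notation}.
\begin{itemize}
\item [-] $X$ is a finite set of $m\geq2$ \textbf{alternatives}. An \textbf{ordering} $r$ is a complete and transitive relation on $X$, possibly with ties. We identify it with the skew-symmetric matrix whose entry $r(a,b)$ is $1$, $0$ or $-1$ according as $a\succ b$, $a\sim b$ or $a\prec b$. An ordering without ties is \textbf{linear}.
\item [-] For skew-symmetric matrices we write $\ip{F}{F'}=\sum_{\{a,b\}}F(a,b)F'(a,b)$ and $\|F\|=\sum_{\{a,b\}}|F(a,b)|$, where the sums run over unordered pairs.
\item [-] A \textbf{ballot} is a linear ordering, and a \textbf{profile} $P$ is a nonempty finite list of ballots. The list $P$ followed by $Q$ is denoted by $P+Q$. The \textbf{margin matrix} is $M_P=\sum_{v\in P}v$.
\item [-] The \textbf{Kendall distance} from a ballot $v$ to an ordering $r$ counts $1$ for each pair that $r$ reverses and $\frac12$ for each pair that $r$ ties. Thus
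$$d(v,r)=\tfrac12\Big(\tbinom m2-\ip vr\Big).\eqno(1)$$
A \textbf{Kemeny ranking} of $P$ is a linear ordering $t$ that minimizes $\sum_{v\in P}d(v,t)$, or equivalently maximizes $\ip{M_P}{t}$.
\item [-] A \textbf{SWF} $f$ assigns to each profile, on each finite set of alternatives, a probability distribution over orderings. Its mean matrix is denoted by $\bar f(P)$. The SWF is \textbf{deterministic} if the distribution is always concentrated on one ordering. It runs in \textbf{polynomial time} if $f(P)$ can be computed, or in the randomized case sampled, in time polynomial in the length of the list $P$. A sampler may draw uniform random integers from any range.
\end{itemize}

Our hardness results also apply to SWFs that accept ballots with ties, by restriction. Two \textit{properties} will be involved.
\begin{itemize}
\item [-] \textbf{Majority consistency}: if $t$ is a linear ordering and $M_P(a,b)>0$ whenever $t(a,b)=1$, then $f(P)=t$ with probability one.
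\item [-] \textbf{No veto}\footnote{This is a pairwise analogue, for large electorates, of the no veto power condition of Maskin (1999).}: there is a polynomial $N$, with nonnegative integer coefficients, such that the following holds. If $P$ has at least $N(m)$ ballots and at most one of them ranks $b$ above $a$, then $a\succ b$ in $f(P)$ with probability one.
\end{itemize}

We rely on three \textit{known results}.
\begin{itemize}
\item [-] It is NP-complete to decide, given $P$ and an integer $D$, whether some linear ordering $t$ has $\sum_{v\in P}d(v,t)\leq D$ (Bartholdi et al., 1989; Dwork et al., 2001).
\item [-] \textbf{Bounded differences} (McDiarmid, 1989). Let $Z$ be a function of independent random variables, and suppose that changing the $i$th variable changes $Z$ by at most $c_i$. For $\tau>0$, each of the events $Z\geq\E Z+\tau$ and $Z\leq\E Z-\tau$ has probability at most $\exp(-2\tau^2/\sum_ic_i^2)$.
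\item [-] \textbf{Pinsker's inequality}. If two finite random variables have mutual information $I$, in natural units, then their joint law is within total variation distance $\sqrt{I/2}$ of the product of their marginals.
\end{itemize}

\textbf{Definition 1} Let $P$ and $Q$ be profiles on $X$. The \textbf{gain} of a voter $v\in Q$ from the abstention of $Q$ is
$$\E\, d(v,f(P+Q))-\E\, d(v,f(P))=\tfrac12\ip{v}{\bar f(P)-\bar f(P+Q)}.\eqno(2)$$
The \textbf{coalitional no-show gain} $G^{c}_f(m)$ is the supremum, over all $P$ and $Q$ on $m$ alternatives, of the smallest gain of a member of $Q$. The \textbf{individual no-show gain} $G^{1}_f(m)$ is the same supremum with $Q$ restricted to one ballot.

\vspace{0.2cm}
We have $G^1_f(m)\leq G^c_f(m)\leq\binom m2$. A SWF that is free of the no-show paradox has $G^1_f(m)\leq0$. The next proposition shows that our requirements are compatible. Its first two claims are known (Can et al., 2017; see also Brandl et al., 2019).

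\textbf{Proposition 1} A deterministic SWF $f$ that always returns a Kemeny ranking is majority consistent, has $G^c_f(m)\leq 0$, and satisfies no veto with $N(m)=2m$.

\textbf{Proof} If the signs of $M_P$ form a linear ordering, that ordering is the unique maximizer of $\ip{M_P}{\cdot}$. Next, for $r=f(P)$ and $r'=f(P+Q)$ we have
$$\ip{M_Q}{r'-r}=\ip{M_{P+Q}}{r'-r}+\ip{M_P}{r-r'}\geq0.\eqno(3)$$
Hence the average gain in $Q$ is at most zero.

Finally, suppose that a linear ordering ranks $b$ above $a$. Exchanging $a$ and $b$ changes its product with a ballot $v$ by $2v(a,b)+2\sum_c(v(a,c)+v(c,b))$, where $c$ runs over the alternatives between them. This change is at least $2$ if $v(a,b)=1$, and it is always at least $-(4m-6)$. With at least $2m$ ballots and at most one dissenter the total change is positive, so the ordering was not a Kemeny ranking. Q.E.D.

\vspace{0.2cm}
\textbf{Example 1} Five voters report
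$$\begin{array}{ll}
1: & a\succ b\succ c\succ d,\\
2: & b\succ c\succ d\succ a,\\
2: & d\succ a\succ b\succ c.
\end{array}$$
The majority relation is the tournament in Example 5 of Hou (2024), for which the DSR-scoring method returns $b\succ a\succ c\succ d$. Now add two voters who hold exactly this ranking. Then $b$ becomes the Condorcet winner and $a,c,d$ form a majority cycle, so the method returns $b\succ a\sim c\sim d$. Each of the two voters gains $\frac32$ when both abstain.

\section{Level ballots on cloned alternatives}

\subsection{Motivation}

Let $M$ be a margin matrix with Kemeny ranking $t$. Imagine voters who value an outcome $r$ by $\ip{t-RM}{r}$, where $R$ is large. They have two useful features.
\begin{itemize}
\item In the right number they cancel the margins $M$ and leave a positive multiple of $t$. Majority consistency then forces the outcome $t$.
\item They prefer every ranking of lower Kemeny score to $t$.
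\end{itemize}
Real voters cannot have such values, since their matrices must be linear orderings. We imitate the imaginary voters by ballots that interleave clones of the alternatives. The device is that of nontransitive dice, or team comparisons (Moon and Moser, 1967). Cloning is also a familiar tool in hardness proofs for ranking problems (see, e.g., Alon, 2006).

When the voters arrive one at a time there is a further difficulty. The SWF could please each newcomer by copying the fine pattern of her ballot, while moving against her on the original alternatives. We prevent this by arranging that each pair of consecutive clones is reversed by at most one voter.

\subsection{The cloned profile}

Throughout Sections 3 and 4, $P_0$ is a profile of $n$ ballots on a set $A$ of $k\geq2$ alternatives. We write $M=M_{P_0}$ and fix a Kemeny ranking $t$ of $P_0$. The integer parameters satisfy
$$R\geq4k^2,\quad h=Rn+1,\quad T=h^4,\quad q=h^6,\quad \Lambda=h^{14},\eqno(4)$$
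$$L\mbox{ is a power of }h,\quad L\geq h^{24},\quad m=kL\leq e^h.\eqno(5)$$
In particular $h>4k^2\geq16$.

Let $X=A\times\{0,\ldots,L-1\}$. The alternatives $(a,i)$ with a fixed $a$ form the \textbf{block} of $a$. For a linear ordering $z$ of $A$, its \textbf{lift} $z^*$ ranks the blocks according to $z$ and ranks each block as $(a,0)\succ(a,1)\succ\cdots$. For a skew-symmetric matrix $F$ on $X$, define a matrix on $A$ by
$$\widehat F(a,b)=\frac1{L^2}\sum_{i,j}F\big((a,i),(b,j)\big).$$

Fix any linear ordering $z$ of $A$ and an integer $N_0\geq q$. The \textbf{cloned profile} $P^*$ consists of $RT$ copies of the lift of each ballot of $P_0$, together with $N_0$ copies of $z^*$ and $N_0$ copies of $(-z)^*$. Its margin between a clone of $a$ and a clone of $b\neq a$ is $RT\cdot M(a,b)$. All its ballots agree inside each block. Note that $P^*$ does not depend on $t$.

\subsection{Level ballots of two types}

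Let $\pi_1,\ldots,\pi_h$ be the list consisting of $t$ and of $R$ copies of the reverse of each ballot of $P_0$. Put
$$B=\frac1{h^2}\sum_{l=1}^h\pi_l=\frac{t-RM}{h^2}.\eqno(6)$$

\textbf{Definition 2} Given a map $\ell:X\to\{1,\ldots,h\}$, a \textbf{level ballot} ranks the alternatives of level $1$ first, then those of level $2$, and so on. Within level $l$ it ranks different blocks according to $\pi_l$. Alternatives in the same level and the same block are ranked by decreasing index in a \textbf{first-type} ballot, and by increasing index in a \textbf{second-type} ballot.

\textbf{Definition 3} A list $Q$ of $q$ ballots on $X$ is \textbf{completing} if the majority relation of $P^*+Q$ is the linear ordering $t^*$.

\vspace{0.2cm}
\textbf{Lemma 1} Draw $q$ level ballots independently. Suppose that, in each ballot, the levels of any two alternatives from different blocks are independent and uniform. Then the resulting list $Q$ is completing with probability greater than $\frac34$.

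\textbf{Proof} Let $x$ and $y$ be clones of distinct $a$ and $b$. Unequal levels contribute zero to $\E\, v(x,y)$ by symmetry, and each common level has probability $1/h^2$. Hence $\E\, v(x,y)=B(a,b)$. The margin of $x$ over $y$ in $P^*+Q$ therefore has mean
$$RT\cdot M(a,b)+qB(a,b)=T\cdot t(a,b).$$
By bounded differences, it deviates from this mean by at least $T$ with probability at most $2\exp(-T^2/2q)=2e^{-h^2/2}$. The probability that this happens for some pair is at most $m^2e^{-h^2/2}\leq e^{2h-h^2/2}<\frac14$. Inside a block, the more than $q$ ballots of $P^*$ outvote $Q$. Q.E.D.

\vspace{0.2cm}
Ballots of the first type will form the abstaining coalition.

\textbf{Lemma 2} Let $F$ be a skew-symmetric matrix on $X$ with entries in $[-1,1]$. There is a completing list all of whose ballots $v$ satisfy
$$\ip{v}{F-t^*}>L^2\Big(\ip{B}{\widehat F-t}-\frac1{2h^2}\Big).\eqno(7)$$

\textbf{Proof} Draw $q$ first-type ballots, choosing all $qm$ levels independently and uniformly. For one such ballot let $Z=\ip v{F-t^*}$. The pairs from different blocks contribute $L^2\ip B{\widehat F-t}$ to $\E Z$. If $x$ and $y$ lie in one block and $t^*(x,y)=1$, then $\E\, v(x,y)=-1/h$ and $F(x,y)-1\leq0$. Such a pair contributes a nonnegative amount, so $\E Z\geq L^2\ip B{\widehat F-t}$.

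Changing the level of one alternative affects only the pairs containing it, and so changes $Z$ by at most $4m$. Thus (7) fails with probability at most
$$\exp\Big(-\frac{2(L^2/2h^2)^2}{16m^3}\Big)=\exp\Big(-\frac{L}{32h^4k^3}\Big)\leq \exp(-h^{18})<\frac1{4q},$$
where we used $32k^3\leq h^2$. A union bound and Lemma 1 give the required list. Q.E.D.

\vspace{0.2cm}
Ballots of the second type will be added one at a time. Call an ordering of $X$ a \textbf{shuffle} if $(a,i)\succ(a,i+1)$ for all $a$ and all $i<L-1$. A shuffle may tie clones from different blocks.

\textbf{Lemma 3} There is a completing list $Q$ with the following properties.
\begin{itemize}
\item [(1)] For each $a$ and $i$, at most one ballot of $Q$ ranks $(a,i+1)$ above $(a,i)$.
\item [(2)] For each $v\in Q$ and all shuffles $r,r'$,
$$\big|\ip v{r-r'}-L^2\ip B{\widehat r-\widehat{r'}}\big|\leq 8k^2\Lambda L.\eqno(8)$$
\end{itemize}

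\textbf{Proof} For each of the $q$ ballots and each $a\in A$, draw a shift $\sigma_a\in\{0,\ldots,\Lambda-1\}$ independently and uniformly. Take the second-type ballot with levels
$$\ell(a,i)=1+\Big\lfloor \frac h\Lambda\big((i+\sigma_a)\bmod\Lambda\big)\Big\rfloor.$$
Since $h$ divides $\Lambda$, Lemma 1 applies. The probability that two ballots use the same shift in some block is at most $kq^2/2\Lambda<\frac14$. We may therefore fix a completing list in which this does not happen.

(1) The level does not decrease from $(a,i)$ to $(a,i+1)$ unless $i+1+\sigma_a\equiv0\pmod\Lambda$. The shifts of block $a$ are distinct, so this congruence holds for at most one ballot.

(2) Fix $v\in Q$, a shuffle $r$, and distinct $a,b\in A$. Write $v_{ij}$ and $r_{ij}$ for the entries at $((a,i),(b,j))$. Divide the $L\times L$ array of indices into squares of side $\Lambda$, labelled $(I,J)$ with $0\leq I,J<L/\Lambda$. Any $\Lambda$ consecutive clones take each level equally often. Hence $v_{ij}-B(a,b)$ sums to zero over each square.

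Since $r$ is a shuffle, $r_{ij}$ is nonincreasing in $i$ and nondecreasing in $j$. Thus every entry of $r$ in square $(I-1,J+1)$ is at least every entry in square $(I,J)$. The entries take only three values, so $r$ is nonconstant on at most two squares with any given value of $I+J$. There are therefore at most $4L/\Lambda$ squares on which $r$ is nonconstant. Only these contribute to the following sum, so
$$\Big|\sum_{i,j}\big(v_{ij}-B(a,b)\big)r_{ij}\Big|\leq\frac{4L}{\Lambda}\cdot2\Lambda^2=8\Lambda L.$$
Sum this bound over the pairs $\{a,b\}$, for both $r$ and $r'$. Since $r$ and $r'$ agree inside the blocks, (8) follows. Q.E.D.

\section{Linking the no-show gain with computational complexity}

\subsection{Recovering a Kemeny ranking}

\textbf{Lemma 4} Every ordering $r$ of $X$ satisfies $\ip M{t-\widehat r}\geq0$. Given $P_0$ and $r$, one can compute in polynomial time a linear ordering of $A$ that is a Kemeny ranking of $P_0$ whenever $\ip M{t-\widehat r}<2$.

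\textbf{Proof} Choosing one clone from each block and restricting $r$ gives an ordering $w$ of $A$. The average of $w$ over all choices is $\widehat r$. Each $w$ is in turn the average of two linear orderings, obtained by breaking its ties according to $z$ and according to $-z$. Hence $\ip M{\widehat r}\leq\ip Mt$.

Now fix the clones one block at a time, always maximizing the average of $\ip Mw$ over the remaining choices. Each such average is a sum over pairs of blocks and is computable in polynomial time. Then take the better of the two ways of breaking ties. The result is a linear ordering $t'$ with $\ip M{t'}\geq\ip M{\widehat r}$. The number $\ip M{t-t'}$ is a nonnegative even integer, so it is zero if it is less than $2$. Q.E.D.

\vspace{0.2cm}
\textbf{Proposition 2} Let $f$ be majority consistent, and let (4) and (5) hold. Suppose that either
\begin{itemize}
\item [(a)] $G^c_f(m)\leq m^2/h^{10}$; or
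\item [(b)] $f$ satisfies no veto, $N_0\geq N(m)$, and $G^1_f(m)\leq m^2/h^{10}$.
\end{itemize}
Then the procedure of Lemma 4, applied to an ordering drawn from $f(P^*)$, returns a Kemeny ranking of $P_0$ with probability at least $\frac78$. If $f$ is deterministic, it always does.

\textbf{Proof} Let $F=\bar f(P^*)$. We first show that in both cases
$$\ip B{\widehat F-t}\leq\frac1{h^2}.\eqno(9)$$

(a) Suppose that (9) fails, and take the list $Q$ of Lemma 2. Majority consistency gives $f(P^*+Q)=t^*$. By (2) and (7), every member of $Q$ gains more than
$$\frac{L^2}{4h^2}=\frac{m^2}{4k^2h^2}>\frac{m^2}{h^3}$$
from the abstention of $Q$. This contradicts (a).

(b) Take the list $Q=(v_1,\ldots,v_q)$ of Lemma 3, and let $F_j=\bar f(P^*+v_1+\cdots+v_j)$. Then $F_0=F$, and $F_q=t^*$ by majority consistency. Each of these profiles has at least $N(m)$ ballots, and at most one of its ballots reverses any given pair of consecutive clones. By no veto, each $F_j$ is an average of shuffles. Hence (8) and (2) give
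$$L^2\ip B{\widehat F_{j-1}-\widehat F_j}\leq\ip{v_j}{F_{j-1}-F_j}+8k^2\Lambda L\leq\frac{2k^2L^2}{h^{10}}+8k^2\Lambda L.$$
Summing over $j$ and using $4k^2<h$, we obtain
$$\ip B{\widehat F-t}\leq\frac{2k^2}{h^4}+\frac{8k^2h^{20}}{L}\leq\frac{10k^2}{h^4}\leq\frac1{h^2}.$$

This proves (9). Substituting (6) into (9) yields
$$R\ip M{t-\widehat F}\leq1+\ip t{t-\widehat F}\leq1+k(k-1)\leq k^2.$$
Thus, for $r$ drawn from $f(P^*)$, the nonnegative variable $\ip M{t-\widehat r}$ has mean at most $\frac14$. Markov's inequality and Lemma 4 complete the proof. Q.E.D.

\subsection{The hardness theorem}

\textbf{Theorem 1} Let $f$ be a majority-consistent SWF and let $\varepsilon>0$. Suppose that either
\begin{itemize}
\item [(a)] $G^c_f(m)\leq m^{2-\varepsilon}$ for all sufficiently large $m$; or
\item [(b)] $f$ satisfies no veto and $G^1_f(m)\leq m^{2-\varepsilon}$ for all sufficiently large $m$.
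\end{itemize}
Then a Kemeny ranking of any profile can be found in polynomial time with one call to $f$. The procedure succeeds with probability at least $\frac78$, and with certainty if $f$ is deterministic. Consequently, if $f$ runs in polynomial time then $\mathrm{NP}=\mathrm{RP}$, and if $f$ is also deterministic then $\mathrm{P}=\mathrm{NP}$.

\textbf{Proof} Let $c=\max\{24,\lceil10/\varepsilon\rceil\}$. Choose a constant $R_0$ such that $x^{c+1}\leq e^x$ for all $x\geq R_0$, and such that the assumed bound on the gain holds for all $m\geq R_0$. Given $P_0$, take $R=\max\{4k^2,R_0\}$ and $L=h^c$. Take $N_0=q$ in case (a), and $N_0=\max\{q,N(m)\}$ in case (b).

Then (4) and (5) hold, and $P^*$ can be written down in polynomial time. Moreover $m^{-\varepsilon}\leq h^{-c\varepsilon}\leq h^{-10}$, so Proposition 2 applies. To decide the NP-complete problem of Section 2, compare the total distance of the resulting ranking with $D$. This test never accepts a negative instance. Q.E.D.

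\vspace{0.2cm}
If $\mathrm{P}=\mathrm{NP}$, a Kemeny ranking can be computed in polynomial time. Theorem 1 and Proposition 1 therefore give the following equivalence.

\textbf{Corollary 1} A deterministic, polynomial-time, majority-consistent SWF with no veto and $G^1_f\leq0$ exists if and only if $\mathrm{P}=\mathrm{NP}$. The same is true with ``$G^c_f\leq0$'' in place of ``no veto and $G^1_f\leq0$''.

\vspace{0.2cm}
The exponential time hypothesis (Impagliazzo and Paturi, 2001) implies that 3-SAT with $\kappa$ variables has no deterministic algorithm running in time $2^{o(\kappa)}$.

\textbf{Corollary 2} There is an absolute constant $C$ such that the following holds under the exponential time hypothesis. Every deterministic, polynomial-time, majority-consistent SWF has $G^c_f(m)>m^2/(\ln m)^C$ for infinitely many $m$. If it satisfies no veto, the same holds for $G^1_f(m)$.

\textbf{Proof} A 3-SAT formula with $\kappa$ variables has $O(\kappa^3)$ distinct clauses. Reduce it to an instance $(P_0,D)$ and put $R=\max\{4k^2,\kappa\}$. For large $\kappa$ we have $\kappa\leq h\leq\kappa^b$, where $b$ is an absolute constant. Let $L$ be the least power of $h$ with $\ln L\geq\sqrt\kappa$, and choose $N_0$ as in Theorem 1. Then (5) holds for large $\kappa$, and $(\ln m)^{20b}\geq h^{10}$. If either conclusion failed with $C=20b$, Proposition 2 would decide the formula in time $2^{O(\sqrt\kappa)}$. Q.E.D.

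\section{Randomized SWFs with a small relative gain}

We now show that Theorem 1 cannot be extended to a gain of $\delta m^2$, unless $\mathrm{NP}=\mathrm{RP}$. Inequality (3) holds for exact maximization over any fixed set. We therefore maximize exactly over a linear relaxation, in the manner of Sherali and Adams (1990), and then imitate the maximizer by a lottery over rankings.

In this section $P$ is a profile of $n$ ballots on an arbitrary set $X$, and $M=M_P$. Fix an integer $s\geq4$, and put $J=s^{15}$ and $K=s+J+2$. Until Theorem 2 we assume $m\geq s^{16}$.

\subsection{The relaxation}

\textbf{Definition 4} A \textbf{local distribution} $\mu$ assigns to each $S\subseteq X$ with $|S|\leq K$ a probability distribution over the linear orderings of $S$. These distributions must be compatible with restriction to subsets. The \textbf{matrix} of $\mu$ is $p(a,b)=\mu(a\succ b)-\mu(b\succ a)$.

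\vspace{0.2cm}
Local distributions are the solutions of a linear program of polynomial size. Let $\mu$ maximize $\ip Mp$, chosen by a fixed algorithm from $M$, and denote its matrix by $p_P$. If the majority relation is a linear ordering, then $p_P$ equals that ordering. As in (3),
$$\ip{M_Q}{p_{P+Q}-p_P}\geq0.\eqno(10)$$

Let $\rho(P)$ be the least integer $\theta\geq0$ for which the relation $\{(a,b):M(a,b)>\theta\}$ is acyclic. It is computable in polynomial time, and one additional ballot changes it by at most $1$. A linear ordering that extends this relation contradicts only margins of size at most $\rho(P)$. The optimality of $\mu$ therefore gives
$$\sum_{(a,b):\,M(a,b)>0}M(a,b)\,\mu(b\succ a)=\tfrac12\big(\|M\|-\ip M{p_P}\big)\leq\tfrac12\rho(P)m^2.\eqno(11)$$

\subsection{Rounding}

The following procedure adapts correlation rounding (Barak et al., 2011; Raghavendra and Tan, 2012; Yoshida and Zhou, 2014). Besides $\mu$, it takes a linear ordering $u$ of $X$ as input.

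\textbf{Algorithm 1}
\begin{itemize}
\item [1:] Choose a uniformly random set $S$ of $s$ alternatives. For $a\in X$, let $Y_a\in\{0,\ldots,s\}$ denote the number of members of $S$ ranked above $a$. The local distribution defines the joint law of any $J+2$ of these variables.
\item [2:] Choose $j\in\{0,\ldots,J-1\}$ and $z_1,\ldots,z_j\in X$ independently and uniformly. Draw values of $Y_{z_1},\ldots,Y_{z_j}$ from $\mu$. Let $\omega$ record all choices so far, and let $\mu^\omega$ denote probability under $\mu$ conditional on the drawn values.
\item [3:] For each $a$, compute $\Phi_a(y)=\mu^\omega(Y_a\leq y)$. Let $\varphi_a(x)=\min\{y:\Phi_a(y)\geq x\}$ be its quantile function.
\item [4:] Cut $u$ into $s$ intervals of at most $\lceil m/s\rceil$ alternatives. Draw $U_1,\ldots,U_s$ independently and uniformly from $(0,1)$. For $a$ in the $i$th interval, put $y_a=\varphi_a(U_i)$.
\item [5:] Return the linear ordering $r_0$ that ranks smaller values of $y_a$ higher and breaks ties by $u$.
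\end{itemize}
Only the positions of the $U_i$ among the rational numbers $\Phi_a(y)$ matter, so the algorithm runs in polynomial time.

For distinct $a,b$, let $e(a,b)$ be the total variation distance between the law of $(Y_a,Y_b)$ under $\mu^\omega$ and the product of its marginals.

\textbf{Lemma 5} We have $\E\sum_{(a,b)}e(a,b)\leq m^2/s^7$, where the sum is over ordered pairs. Moreover, for every $u$,
$$\|\E\, r_0-p_P\|\leq5m^2/s.$$

\textbf{Proof} Fix $S$. Let $H_j$ be the conditional entropy $H(Y_a\mid Y_{z_1},\ldots,Y_{z_j})$, averaged over independent uniform $a,z_1,\ldots,z_j$. Then $H_j-H_{j+1}$ is the conditional mutual information of $Y_a$ and $Y_b$ given $Y_{z_1},\ldots,Y_{z_j}$, averaged also over a uniform $b$. The mean of these differences over $j<J$ is at most $\ln(s+1)/J$. By Pinsker's and Jensen's inequalities,
$$\E\sum_{(a,b)}e(a,b)\leq m^2\sqrt{\ln(s+1)/2J}\leq m^2/s^7.$$

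Next let $S$ be random and let $\{a,b\}$ be a uniformly random pair. The pair meets $S$ with probability at most $2s/m$. If it does not, it is a uniformly random pair within the set $S\cup\{a,b\}$. In that case $Y_a=Y_b$ exactly when $a$ and $b$ are adjacent in the ordering of this set, which has probability $2/(s+2)$. Thus $Y_a=Y_b$ has overall probability at most $3/s$.

If $a$ and $b$ lie in different intervals, then given $\omega$ the pair $(y_a,y_b)$ has the product law. Also, $Y_a<Y_b$ implies $a\succ b$. Hence $\E[r_0(a,b)\mid\omega]$ differs from $\mu^\omega(a\succ b)-\mu^\omega(b\succ a)$ by at most $2e(a,b)+2\mu^\omega(Y_a=Y_b)$. At most $m^2/2s$ pairs lie in a common interval. Averaging over $\omega$ and summing over pairs gives
$$\|\E\, r_0-p_P\|\leq\frac{m^2}{s^7}+\frac{3m^2}s+\frac{m^2}s\leq\frac{5m^2}{s}.$$
Q.E.D.

\subsection{Restoring no veto}

Suppose that $n\geq m^5$. Let $\Pi$ be the transitive closure of the set of pairs $(a,b)$ on which at most one ballot dissents from $a\succ b$. Each pair in $\Pi$ has fewer than $m$ dissenters.

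Call an ordered triple \textbf{rare} if at most $2m$ ballots rank it in that order. Call a ballot of $P$ \textbf{typical} if it contains no rare triple. At most $2m^4$ ballots are not typical. A typical ballot extends $\Pi$, because a reversed pair of $\Pi$ forms a rare triple with any third alternative. In particular $\Pi$ is a strict partial order.

We \textbf{repair} $r_0$ as follows. Take a maximal collection of disjoint pairs of $\Pi$ that $r_0$ reverses, and delete their members from $r_0$. What remains is consistent with $\Pi$. Since $\Pi$ is transitive, its union with the remaining ordering is acyclic. Let $r_1$ be a linear ordering of $X$ that extends this union.

\textbf{Lemma 6} If $n\geq m^5$, $\rho(P)\leq s$ and $u$ is a typical ballot, then $\|\E\, r_1-p_P\|\leq45m^2/s$.

\textbf{Proof} We find a set $W$ of expected size at most $10m/s$ that meets every pair of $\Pi$ reversed by $r_0$. The repair deletes at most $2|W|$ alternatives, so $\|r_1-r_0\|\leq4m|W|$. The claim then follows from Lemma 5.

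For the analysis, draw an independent uniform $\gamma\in[1/s,2/s]$. Put $\mathrm{lo}(a)=\varphi_a(\gamma)$ and $\mathrm{hi}(a)=\varphi_a(1-\gamma)$, and call this pair of numbers the \textit{class} of $a$. There are at most $(s+1)(s+2)/2\leq s^2$ classes.

(I) \textit{The quantiles respect $\Pi$.} Let $\mathcal E$ be the event that $\varphi_a(x)\leq\varphi_b(x)$ for all $(a,b)\in\Pi$ and all $x\in\{U_1,\ldots,U_s,\gamma\}$. For every $y$ we have $\Phi_b(y)-\Phi_a(y)\leq\mu^\omega(b\succ a)$. Hence the set of $x$ with $\varphi_a(x)>\varphi_b(x)$ has measure at most $s\mu^\omega(b\succ a)$. The density of $\gamma$ is $s$, and each pair in $\Pi$ has margin at least $n-2m$. By (11), the probability that $\mathcal E$ fails is at most
$$2s^2\sum_{(a,b)\in\Pi}\mu(b\succ a)\leq\frac{s^3m^2}{n-2m}\leq\frac1s.$$
When $\mathcal E$ fails we put $W=X$.

(II) \textit{The set $W$.} Call an ordered pair $(a,c)$ \textit{bad} if $M(a,c)>m$ and $\mathrm{lo}(c)<\mathrm{hi}(a)$. For a bad pair, the product law gives the event $Y_c<Y_a$ probability at least $\gamma^2$. Therefore $\mu^\omega(c\succ a)+e(a,c)\geq1/s^2$. By (11) and Lemma 5, the expected number of bad pairs is at most $s^2(sm/2+m^2/s^7)$. When $\mathcal E$ holds, let $W$ be the union of three sets.
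\begin{itemize}
\item [--] The intervals with $U_i\notin[\gamma,1-\gamma]$. Their expected total size is at most $4m/s$.
\item [--] The alternatives that belong to at least $m/s^4$ bad pairs. Their expected number is at most $s^7+2m/s$.
\item [--] For each interval and each class, the last $\lceil2m/s^4\rceil$ alternatives of that class in the interval, or all of them if there are fewer. Their number is at most $2m/s+s^3$.
\end{itemize}
Together with (I), this gives $\E|W|\leq9m/s+s^7+s^3\leq10m/s$.

(III) \textit{$W$ meets every reversed pair.} Suppose that $\mathcal E$ holds and that $r_0$ reverses some $(a,b)\in\Pi$ with $a,b\notin W$. Since $u$ ranks $a$ above $b$, we have $y_b<y_a$. By $\mathcal E$, the two alternatives lie in different intervals, and
$$\mathrm{lo}(a)\leq\mathrm{lo}(b)\leq y_b<y_a\leq\mathrm{hi}(a).$$
At least $2m/s^4$ alternatives of the class of $a$ follow $a$ in its interval. They all lie between $a$ and $b$ in $u$. Each of $a$ and $b$ belongs to fewer than $m/s^4$ bad pairs. So one of these alternatives, say $c$, is such that neither $(a,c)$ nor $(c,b)$ is bad.

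Since $\mathrm{lo}(c)<\mathrm{hi}(a)$ and $\mathrm{lo}(b)<\mathrm{hi}(c)$, it follows that $M(a,c)\leq m$ and $M(c,b)\leq m$. The number of ballots with $a\succ c\succ b$ exceeds the number with $b\succ c\succ a$ by exactly $\frac12(M(a,c)+M(c,b))\leq m$. The latter number is less than $m$. Hence the triple $a\succ c\succ b$ is rare, although it occurs in the typical ballot $u$. This is a contradiction. Q.E.D.

\subsection{The two SWFs}

\textbf{Theorem 2} For every $\delta>0$ there are randomized, polynomial-time, anonymous, neutral and majority-consistent SWFs $f_1$ and $f_2$ such that
\begin{itemize}
\item [(a)] $G^c_{f_1}(m)\leq\delta m^2$ for all $m$;
\item [(b)] $f_2$ satisfies no veto and $G^1_{f_2}(m)\leq\delta m^2$ for all $m$.
\end{itemize}
The degree of the polynomial running time depends on $\delta$.

\textbf{Proof} Let $s=\max\{4,\lceil46/\delta\rceil\}$. For $m<s^{16}$, both SWFs find a Kemeny ranking by exhaustive search, and Proposition 1 applies. Assume from now on that $m\geq s^{16}$.

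(a) Let $f_1$ return the majority relation if it is a linear ordering. Otherwise let it run Algorithm 1 with a fixed $u$. In both cases $\|\bar f_1(P)-p_P\|\leq5m^2/s$. By (10) and (2), the average gain in any coalition is at most $5m^2/s$.

(b) Define an auxiliary SWF $g$. If $n\geq m^5$, $\rho(P)\leq s$ and the majority relation is not a linear ordering, let $g$ return $r_1$, with $u$ a uniformly random typical ballot. Otherwise let $g=f_1$. Then $\|\bar g(P)-p_P\|\leq45m^2/s$ for every $P$. Put
$$\lambda(P)=\frac1s\min\big\{s,\ \rho(P),\ \max\{n-m^5,0\}\big\}.$$
Let $f_2$ return a uniformly random typical ballot with probability $\lambda(P)$, and follow $g$ otherwise.

If the majority relation is a linear ordering, then $\rho(P)=0$, so $f_2$ is majority consistent. If $n\geq m^5+s$, then either $\lambda(P)=1$ or $\rho(P)<s$. Every possible outcome is then a typical ballot, a repaired ordering, or the majority relation. Each of these extends $\Pi$, so $f_2$ satisfies no veto.

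It remains to bound the gain. Let $\alpha_P=M_P/n$ and
$$\Psi(P)=(1-\lambda(P))\,p_P+\lambda(P)\,\alpha_P.$$
When $\lambda(P)>0$, at most a fraction $2/m$ of the ballots are not typical, so the mean typical ballot is within $2m$ of $\alpha_P$ in norm. Hence $\|\bar f_2(P)-\Psi(P)\|\leq45m^2/s$. Now add a ballot $v$, and mark the quantities for $P+v$ by primes. We have
$$\Psi'-\Psi=(1-\lambda')(p'-p)+\lambda'(\alpha'-\alpha)+(\lambda'-\lambda)(\alpha-p).$$
Here $\ip v{p'-p}\geq0$ by (10), and $\ip v{\alpha'-\alpha}=\ip v{v-\alpha}/(n+1)\geq0$. Also $|\lambda'-\lambda|\leq1/s$ and $\|\alpha-p\|\leq m^2$. Thus $\ip v{\Psi-\Psi'}\leq m^2/s$, and by (2) the gain of $v$ is at most $46m^2/s$.

Both SWFs are anonymous. Relabelling the alternatives uniformly at random before running them makes them neutral. The bounds survive this averaging, because in every case we bounded the average gain in $Q$, which is linear in $\bar f$. Q.E.D.

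\section{Relationships to existing methods and results}

\subsection{The DSR-scoring method, ranked pairs and the Borda method}

The DSR-scoring method is majority consistent (Hou, 2024, Lemma 1) and runs in polynomial time, so it falls under part (a) of Theorem 1. Unless $\mathrm{P}=\mathrm{NP}$, no deterministic modification that keeps these two features can remove the kind of paradox seen in Example 1.

Part (b) does not apply to the DSR-scoring method itself, because the method fails no veto. To see this, take $j$ ballots $a\succ b\succ c$, $j$ ballots $c\succ a\succ b$, and one ballot $b\succ c\succ a$. Only one voter prefers $b$ to $a$, but the majority relation is a cycle and the method ties all three alternatives. The same remarks hold for the Copeland method.

Ranked pairs (Tideman, 1987), with a fixed order for breaking ties, is majority consistent and runs in polynomial time. It also satisfies no veto, since the pairs with at most one dissenter are treated first and form no cycle when $n>m$. It therefore falls under part (b).

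The Borda method shows that majority consistency cannot be omitted from part (b). It runs in polynomial time and satisfies no veto for $n>m$. It has $G^1_f\leq0$, because a new ballot moves every difference of scores in the direction of that ballot.

\subsection{Characterizations and impossibility theorems}

Kemeny's rule has been characterized by Young and Levenglick (1978) and by Can et al.\ (2022), among others. Any such characterization transfers NP-hardness to the rules that satisfy its axioms exactly. Theorem 1 does not go through a characterization, and its hypotheses allow rules that differ from Kemeny's. For example, whenever the majority relation is not a linear ordering, one may replace the Kemeny ranking by any ranking within distance $\frac12m^{2-\varepsilon}$ of it. The resulting SWF still satisfies hypothesis (a).

The closest earlier work is that of Can et al.\ (2017), who established the compatibility of Condorcet's principle with participation for rankings. Lederer et al.\ (2024) showed that the Squared Kemeny rule also satisfies a participation axiom. Lederer (2026) studied misreporting under the Kendall distance, and proved that majority consistency is incompatible with strategyproofness for $m\geq4$ and sufficiently many voters. For abstention, Corollary 1 shows that the obstacle is computational. Hardness caused by incentive constraints is known in mechanism design with payments (Papadimitriou et al., 2008). We are not aware of an earlier result of this kind for the no-show paradox.

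\section{Conclusion}

We measured the no-show paradox of a majority-consistent SWF by the number of pairs that abstaining voters can gain. The findings can be summarized as follows.
\begin{itemize}
\item [(1)] Keeping the gain of coalitions below $m^{2-\varepsilon}$ is at least as hard as finding a Kemeny ranking.
\item [(2)] Under no veto, the same is true for the gain of a single voter.
\item [(3)] In each of the two settings, a randomized polynomial-time SWF can keep the gain below any fixed fraction of all pairs.
\end{itemize}

Two questions remain open. We do not know whether no veto can be weakened to the weak Pareto principle, or omitted, in part (b) of Theorem 1. We also do not know whether the SWFs of Theorem 2 can be made deterministic.

\section*{References}
{\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Alon, N. (2006). Ranking tournaments. \textit{SIAM Journal on Discrete Mathematics} 20, 137--142.

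Barak, B., Raghavendra, P., Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. \textit{Proceedings of FOCS}.

Bartholdi, J., Tovey, C.A., Trick, M.A. (1989). Voting schemes for which it can be difficult to tell who won the election. \textit{Social Choice and Welfare} 6, 157--165.

Brandl, F., Brandt, F., Hofbauer, J. (2019). Welfare maximization entices participation. \textit{Games and Economic Behavior} 114, 308--314.

Can, B., Ergin, E., Pourpouneh, M. (2017). Condorcet versus participation criterion in social welfare rules. GSBE Research Memorandum 020, Maastricht University.

Can, B., Pourpouneh, M., Storcken, T. (2022). An axiomatic re-characterization of the Kemeny rule. \textit{Review of Economic Design} 26, 447--467.

Dwork, C., Kumar, R., Naor, M., Sivakumar, D. (2001). Rank aggregation methods for the Web. \textit{Proceedings of WWW}.

Hou, F. (2024). A new social welfare function with a number of desirable properties. arXiv preprint, March 2024.

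Impagliazzo, R., Paturi, R. (2001). On the complexity of $k$-SAT. \textit{Journal of Computer and System Sciences} 62, 367--375.

Kemeny, J.G. (1959). Mathematics without numbers. \textit{Daedalus} 88, 577--591.

Lederer, P. (2026). The impossibility of strategyproof rank aggregation. arXiv:2602.06582.

Lederer, P., Peters, D., W\c{a}s, T. (2024). The Squared Kemeny rule for averaging rankings. arXiv:2404.08474.

Maskin, E. (1999). Nash equilibrium and welfare optimality. \textit{Review of Economic Studies} 66, 23--38.

McDiarmid, C. (1989). On the method of bounded differences. \textit{Surveys in Combinatorics}, 148--188. Cambridge University Press.

Moon, J.W., Moser, L. (1967). Generating oriented graphs by means of team comparisons. \textit{Pacific Journal of Mathematics} 21, 531--535.

Moulin, H. (1988). Condorcet's principle implies the no show paradox. \textit{Journal of Economic Theory} 45, 53--64.

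Papadimitriou, C., Schapira, M., Singer, Y. (2008). On the hardness of being truthful. \textit{Proceedings of FOCS}.

Peters, D. (2026). Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540.

Raghavendra, P., Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \textit{Proceedings of SODA}.

Sherali, H.D., Adams, W.P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \textit{SIAM Journal on Discrete Mathematics} 3, 411--430.

Tideman, T.N. (1987). Independence of clones as a criterion for voting rules. \textit{Social Choice and Welfare} 4, 185--206.

Yoshida, Y., Zhou, Y. (2014). Approximation schemes via Sherali--Adams hierarchy for dense constraint satisfaction problems and assignment problems. \textit{Proceedings of ITCS}.

Young, H.P., Levenglick, A. (1978). A consistent extension of Condorcet's election principle. \textit{SIAM Journal on Applied Mathematics} 35, 285--300.

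}

\end{document}
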